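# GENERALIZED GUARD-ZONE ALGORITHM: A SHORT PROOF OF THE BETA APPROXIMATION TO THE THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract**—Pal and Pal gave a large-sample formula, in terms of beta percentage points, for the threshold of the Generalized Guard-zone Algorithm (GGA). We give a short, self-contained proof for their setting: independent normal samples, gains $1/n$ and their data-dependent distance. The thresholds, or the acceptance probabilities, are taken to be bounded away from zero, as they are in the original scheme. The symmetry of the guard zone forces the estimate of the mean to converge, and the formula then follows from the law of large numbers, uniformly in the level. No Wishart or Hotelling theory, and no earlier convergence theorem for the GGA, is used. For the levels used by Pal and Pal, which tend to one, we also show that the error in the squared threshold tends to zero. Their separate mean squared error comparison is not needed, and we give a counterexample to it at the second iteration.

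GGA  Learning  Threshold  Beta distribution  Supermartingale

## 1. INTRODUCTION

The GGA of Pathak and Pal [1] learns a class parameter recursively, ignoring any sample that lies farther than a threshold $\lambda_n$ from the current estimate of the mean. It extends a procedure of Chien [2]. Convergence of guard-zone algorithms was studied in [1, 3], and in the presence of wrong labels in [4].

The main result of Pal and Pal [5], their Theorem 5.1, selects the threshold automatically. For normal samples with $N$ features, gains $1/n$ and $n>N$, it gives as a large-sample approximation to $\lambda_n$ the number $\ell_n(p)>0$ defined by

$$\ell_n(p)^2=\frac{n(n+1)}{n-1}\,\frac{u_p}{1-u_p}. \tag{1}$$

Here $p$ is the probability of accepting a sample, and $u_p$ is the lower $p$-point of the $\mathrm{Beta}(N/2,(n-N)/2)$ distribution.

The proof in [5] is the only one we know. It imports two almost sure convergence theorems and assumes that a truncated mean may be replaced by the untruncated one. It then passes through asymptotic normality of the estimate and the Wishart, Hotelling and $F$ distributions. The passage to asymptotic normality, from its relations (23) and (24) to (25), also needs a rate of convergence that is not supplied.

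The present proof needs only consistency of the estimate, which we derive from one inequality. The whole proof is in Section 3. Sections 4 and 5 are supplements on which it does not depend.

The tools are classical. The supermartingale device is that of Robbins and Siegmund [6]. Pairing $y$ with $-y$ to find the sign of a drift is familiar in robust estimation of a centre of symmetry (cf. [7]). So is the substitution of consistent estimates into a Mahalanobis distance (cf. [8, 9]). Among related online methods, Fukushima *et al.* [10] analyse stochastic approximation with a fixed rejection threshold, and Guillot *et al.* [11] flag outliers using distances built on the geometric median. Our contribution is to apply the classical tools directly to the GGA with its data-dependent distance.

## 2. THE ALGORITHM AND THE ASSUMPTIONS

We fix one class and omit its index. The independence and normality assumptions (A5) and (L1) of [5] give:

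**(H1)** The samples $X_1,X_2,\ldots\in\mathbb R^N$ bearing the given label are independent and normal, with a common mean $\mu$ and a common positive definite dispersion matrix $\Sigma$.

With gains $a_n=1/n$, the GGA estimate of the mean is

$$m_1=X_1,\qquad m_{n+1}=m_n+a_{n+1}J_{n+1}(X_{n+1}-m_n), \tag{2}$$

where $J_{n+1}$ is $1$ if $X_{n+1}$ is accepted and $0$ otherwise. For $n>N$, acceptance means $D_n\le\lambda_n$, where $\lambda_n$ is a positive number and

$$D_n^2=(X_{n+1}-m_n)'S_n^{-1}(X_{n+1}-m_n),\qquad S_n=\frac1n\sum_{j=1}^n(X_j-m_n)(X_j-m_n)'.$$

Thus $S_n^{-1}$ is the matrix $\mathbf B_n$ of [5]. As in the proof given there, $X_{n+1}$ is compared with the estimates at stage $n$. The first $N+1$ decisions may follow any rule based on the samples seen so far.

Let $\bar X_n$ and $C_n$ be the mean and the dispersion matrix (with divisor $n$) of the first $n$ samples. Then

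$$S_n=C_n+(\bar X_n-m_n)(\bar X_n-m_n)', \tag{3}$$

so $S_n$ is almost surely (a.s.) invertible for $n>N$.

Write $p_n=P(D_n\le\lambda_n)$ for the acceptance probability. We assume:

**(H2)** Either $\liminf\lambda_n>0$ or $\liminf p_n>0$.

The scheme of [5] satisfies (H2), since its acceptance probabilities increase with $n$ (condition (21) there). Some such condition is needed for learning to occur: if $\sum p_n<\infty$, the estimate is a.s. updated only finitely often. The approximation assumption (L2) of [5] will not be used.

Let $W_n$ be the random variable

$$W_n=\frac{n(n+1)}{n-1}\,\frac{\chi^2_N}{\chi^2_{n-N}}, \tag{4}$$

with independent numerator and denominator. Since $\chi^2_N/(\chi^2_N+\chi^2_{n-N})$ has the $\mathrm{Beta}(N/2,(n-N)/2)$ distribution, formula (1) says that

$$P\big(W_n\le\ell_n(p)^2\big)=p. \tag{5}$$

The large-sample assertion reached at the end of the proof in [5] is, after rescaling, that the law of $W_n$ approximates that of $D_n^2$. We shall prove that the two distribution functions become uniformly close.

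The substitution $x\mapsto\Sigma^{-1/2}(x-\mu)$ preserves (2) and leaves $D_n$ unchanged. In the proofs we therefore take $\mu=0$ and $\Sigma=I$. The strong law of large numbers then gives

$$\bar X_n\to0,\qquad C_n\to I\qquad\text{a.s.} \tag{6}$$

We write $\mathcal F_n=\sigma(X_1,\ldots,X_n)$, and $\varphi$ for the standard normal density on $\mathbb R^N$.

## 3. PROOF OF THE APPROXIMATION TO $\lambda_n$

**Lemma 3.1.** *Under (H1) and (H2), $m_n\to\mu$ a.s.*

*Proof.* For $n>N$, put $Y=X_{n+1}-m_n$ and $K_n=\{y:y'S_n^{-1}y\le\lambda_n^2\}$. The sample is accepted when $Y\in K_n$. Given $\mathcal F_n$, the density of $Y$ is

$$\varphi(y+m_n)=e^{-|m_n|^2/2}\,e^{-m_n'y}\,\varphi(y).$$

Since $K_n=-K_n$, we may average over $y$ and $-y$. Using $t\sinh t\ge t^2$, we get

$$\begin{aligned}
h_n:=-E[J_{n+1}m_n'Y\mid\mathcal F_n]
&=e^{-|m_n|^2/2}\int_{K_n}(m_n'y)\sinh(m_n'y)\,\varphi(y)\,dy\\
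&\ge e^{-|m_n|^2/2}\int_{K_n}(m_n'y)^2\varphi(y)\,dy\ \ge\ 0.
\end{aligned}\tag{7}$$

Let $V_n=N+|m_n|^2=E[\,|Y|^2\mid\mathcal F_n]$. It is integrable, because $m_n$ is a convex combination of $X_1,\ldots,X_n$. Squaring (2) gives

$$E[V_{n+1}\mid\mathcal F_n]\le(1+a_{n+1}^2)V_n-2a_{n+1}h_n.$$

Hence $V_n\prod_{j>n}(1+a_j^2)$ is a non-negative supermartingale whose mean drops by at least $2a_{n+1}Eh_n$ at step $n$. It converges a.s., and the total drop is finite. Therefore, a.s.,

$$|m_n|\to L<\infty\qquad\text{and}\qquad\sum_n\frac{h_n}{n+1}<\infty. \tag{8}$$

Both alternatives in (H2) now give $\liminf\lambda_n>0$. Indeed, $S_n$ is a.s. bounded by (3), (6) and (8). If $\lambda_n\to0$ along a subsequence, the volume of $K_n$ tends to zero along it. Since $\varphi\le1$, so does $P(Y\in K_n\mid\mathcal F_n)$, and hence so does $p_n$ by bounded convergence.

As $S_n\ge C_n\to I$, the set $K_n$ eventually contains a fixed ball centred at the origin. The integral of $(m_n'y)^2\varphi(y)$ over this ball is $c|m_n|^2$ with $c>0$, by rotational symmetry. So (7) gives $\liminf h_n\ge cL^2e^{-L^2/2}$. The series in (8) can then converge only if $L=0$. ∎

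**Theorem 3.1** (Theorem 5.1 of [5]). *Under (H1) and (H2),*

$$\sup_{0<p<1}\big|P\big(D_n\le\ell_n(p)\big)-p\big|\to0\qquad(n\to\infty). \tag{9}$$

*Proof.* By Lemma 3.1, (3) and (6), we have $m_n\to0$ and $S_n\to I$ a.s. Let $Z$ be a standard normal vector independent of the samples. Then $D_n^2$ has the same law as

$$(Z-m_n)'S_n^{-1}(Z-m_n),$$

which tends to $|Z|^2$ a.s. Thus $D_n^2$ tends in law to $\chi^2_N$. So does $W_n$, because $\chi^2_{n-N}/n\to1$ in probability.

The limit has a continuous distribution function, so both distribution functions converge to it uniformly. Their difference therefore tends uniformly to zero. Evaluating it at $\ell_n(p)^2$ and using (5) gives (9). ∎

*Remarks*

(1) The theorem applies when the algorithm is run with the formula itself. Suppose that $\lambda_n=\ell_n(r_n)$ for target levels $\delta\le r_n<1$, where $\delta>0$. Then $\lambda_n^2\ge\ell_n(\delta)^2$, which tends to the positive $\delta$-point of $\chi^2_N$. So (H2) holds, and (9) gives $p_n-r_n\to0$.

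(2) Conversely, suppose that the exact acceptance probabilities $p_n$ stay in a compact subset of $(0,1)$. If $F$ is the distribution function of $\chi^2_N$, the proof shows that $F(\lambda_n^2)$ and $F(\ell_n(p_n)^2)$ both equal $p_n+o(1)$. Uniform continuity of $F^{-1}$ on compact sets gives $\lambda_n^2-\ell_n(p_n)^2\to0$.

(3) Condition (H2) is used only to obtain $m_n\to\mu$. Thus (9) also holds in any other case of (H1) in which this convergence is granted, as it is in the proof in [5].

(4) The factor $n(n+1)/(n-1)$ may be replaced by any factor asymptotic to $n$, and $\ell_n$ by $\ell_{n+1}$, with the same proof.

## 4. ACCEPTANCE LEVELS TENDING TO ONE

For $a_n=1/n$, condition (P4) of [5] prescribes the levels

$$r_n=\frac{1-(1-a_{n+1})^2}{1-(1-a_n)^2}=1-\frac{2n^2-1}{(n+1)^2(2n-1)}. \tag{10}$$

For $N=2$ we have $u_p/(1-u_p)=(1-p)^{-2/(n-2)}-1$. This gives $\ell_{10}(r_{10})\approx3.211$ and $\ell_{20}(r_{20})\approx2.997$, in agreement with the entries $3.2104$ and $2.9968$ of Table 1 in [5].

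Theorem 3.1 covers these levels. However, since $1-r_n\sim1/n$, it is natural to ask for more than an approximation in law can give. The following refinement goes beyond the argument of [5] and is proved in the Appendix.

**Proposition 4.1.** *Assume (H1), and let $r_n\in(0,1)$ satisfy $n(1-r_n)\to1$.*

*(i) If $\lambda_n=\ell_n(r_n)$ for all $n>N$, then $(1-p_n)/(1-r_n)\to1$.*

*(ii) If the thresholds are such that $p_n=r_n$ for all $n>N$, then $\lambda_n^2-\ell_n(r_n)^2\to0$.*

The thresholds in (ii) exist and are unique. The distribution function of $D_n$ depends only on the earlier thresholds, and it is continuous and strictly increasing on $(0,\infty)$.

## 5. THE COMPARISON WITH THE NON-GGA

Theorem 4.1 of [5] motivates the levels (10). It asserts that, under conditions (P1)–(P5) of that paper, the GGA has smaller mean squared error (MSE) than the non-GGA, which accepts every sample. We have not used this assertion, and it does not hold as stated.

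Take one class of standard normal variables, and estimate the variance $\theta=1$ through the statistic $f(x)=x^2$. Use gains $1/n$ and the ordinary distance. For $n\ge2$, choose the thresholds so that the $n$th sample is accepted with the probability (10). Then (P1)–(P4) hold. In the notation of [5], equations (10) and (14) there give $E_{nn}\le2\le E^*_{nn}$, so $e_n\ge1$ and (P5) holds too.

The event $R$ that the second sample is rejected has the form $\{|X_1-X_2|>\lambda\}$ and has probability $7/27$. Put

$$A=\tfrac12(X_1^2+X_2^2)-1,\qquad B=\tfrac12(X_1^2-X_2^2).$$

At $n=2$, the error of the non-GGA is $A$, and that of the GGA is $A+B\mathbf 1_R$. Interchanging $X_1$ and $X_2$ preserves $A$ and $R$ but reverses the sign of $B$. Hence $E(AB\mathbf 1_R)=0$, and

$$E(A+B\mathbf 1_R)^2=EA^2+E(B^2\mathbf 1_R)>EA^2.$$

The GGA is therefore strictly worse at this iteration.

One might instead read equation (5) of [5] as accepting samples by independent coin tosses. The assertion then fails in this example for every $n$. The estimate is $\sum_jw_jX_j^2$, with weights that are independent of the data and sum to one. Its MSE is $2E\sum_jw_j^2$, which is at least $2/n$, the MSE of the non-GGA.

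## 6. CONCLUSION

Under (H1) and (H2), the beta formula for the threshold follows from the symmetry of the guard zone, supermartingale convergence and the law of large numbers. The formula calibrates the probability of acceptance in large samples. We make no claim that it minimizes the MSE, or that it remains calibrated when wrong labels make the samples non-normal.

## SUMMARY

We consider the GGA with independent normal samples, gains $1/n$, the distance of Pal and Pal, and thresholds or acceptance probabilities bounded away from zero. A guard zone centred at the current estimate gives a drift towards the true mean, so the estimate converges almost surely. The squared distance of a new sample then has the same chi-squared limit as the variable whose percentage points are given by (1). This proves the approximation uniformly in the level. For target rejection probabilities asymptotic to $1/n$, the formula also has vanishing relative error in the rejection probability, and vanishing absolute error in the squared threshold.

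## APPENDIX

*Proof of Proposition 4.1*

Put $q_n=1-r_n$, $\delta_n=n^{-1/5}$ and $\tau(t)=P(\chi^2_N>t)$. Define $t_n$ by $\tau(t_n)=q_n$. Then $t_n\to\infty$ and $t_n=O(\log n)$, so $\delta_nt_n\to0$. By l'Hôpital's rule and the monotonicity of $\tau$,

$$\tau(t_n+s+o(1))/q_n\to e^{-s/2}\qquad\text{for each fixed }s\in\mathbb R. \tag{11}$$

Markov's inequality shows that an average of $n$ independent copies of a centred variable with finite fourth moment exceeds a fixed multiple of $\delta_n$ in modulus with probability $O(n^{-2}\delta_n^{-4})=o(q_n)$.

Apply this to the denominator in (4). Outside an event of probability $o(q_n)$, independent of the numerator, $W_n=(1+O(\delta_n))\chi^2_N$. So (11) gives $P(W_n>t_n+s)/q_n\to e^{-s/2}$. Taking $s$ small and of either sign, we obtain from (5)

$$\ell_n(r_n)^2-t_n\to0. \tag{12}$$

The same moment bound shows that the event

$$G_n=\{|\bar X_n|\le\delta_n,\ \|C_n-I\|\le\delta_n\}$$

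has probability $1-o(q_n)$.

Next, put $z=X_{n+1}-\bar X_n$ and $v=\bar X_n-m_n$. For every vector $w$, the Cauchy–Schwarz inequality and (3) give

$$(w'z+w'v)^2\le(z'C_n^{-1}z+1)\,w'S_nw.$$

The choice $w=S_n^{-1}(z+v)$ yields $D_n^2\le z'C_n^{-1}z+1$. On $G_n$, this is at most $(|X_{n+1}|+\delta_n)^2/(1-\delta_n)+1$. Hence, for fixed $s$ and large $n$,

$$P(D_n^2>t_n+s\mid\mathcal F_n)\le\tau(t_n+s-2)=O(q_n)\qquad\text{on }G_n. \tag{13}$$

In case (i), (12) and (13) imply $1-p_n=O(1/n)$. In case (ii) this holds by hypothesis. In both cases, the number $R_n$ of rejections among the first $n$ samples has mean $O(\log n)$. From (2),

$$n(m_n-\bar X_n)=\sum_{j=2}^n(1-J_j)(m_{j-1}-X_j),$$

and therefore

$$|m_n-\bar X_n|\le\frac{2R_n}{n}\max_{j\le n}|X_j|.$$

The square of the maximum has mean at most $nN$. Thus $m_n=O(n^{-1/2}\log n)$ in probability, and $P(|m_n|>\delta_n)\to0$.

On $G_n\cap\{|m_n|\le\delta_n\}$ we have $\|S_n-I\|=O(\delta_n)$, so that

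$$\big|D_n^2-|X_{n+1}|^2\big|=O(\delta_n)\,(1+|X_{n+1}|^2).$$

By (11), the conditional probability in (13) equals $q_n(e^{-s/2}+o(1))$ uniformly on this event, whose probability tends to one. The rest of $G_n$ contributes $o(1)\cdot O(q_n)$ by (13), and the complement of $G_n$ contributes $o(q_n)$. Consequently,

$$P(D_n^2>t_n+s)/q_n\to e^{-s/2}\qquad\text{for each fixed }s. \tag{14}$$

In case (i), $\lambda_n^2=t_n+o(1)$ by (12), so (14) and monotonicity give $(1-p_n)/q_n\to1$. In case (ii), $P(D_n^2>\lambda_n^2)=q_n$. Then (14) places $\lambda_n^2$ eventually between $t_n-s$ and $t_n+s$, for every $s>0$, and (12) completes the proof. ∎
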